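# The Asymptotic Convergence Rate of On-line Q-learning without Occupation Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case almost sure convergence rate of Q-learning in finite discounted MDPs when nothing is assumed about the state-action occupation frequencies. Suppose that the $n$-th update of a pair has learning rate about $c/n$ with $c\ge1$, that every pair is visited infinitely often, and that a greedy action is taken with probability at least $q$. Let $\lambda$ solve $(1-\lambda/c)q^{\lambda}=\gamma$. Then a pair visited $n$ times has error $O(n^{-\lambda})$ if $\lambda<1/2$, $O(\sqrt{\log n\,\log\log\log n/n})$ if $\lambda=1/2$, and $O(\sqrt{\log\log n/n})$ if $\lambda>1/2$. The learning policy may depend on the whole history and need not converge. The exponent $\min(\lambda,1/2)$ is best possible for all $\gamma$, $q$ and $c$. When exploration vanishes, subject to a mild summability condition, $\lambda=c(1-\gamma)$ and all three rates are attained.

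## 1 INTRODUCTION

Q-learning converges as soon as every state-action pair is tried infinitely often (Jaakkola et al., 1994; Tsitsiklis, 1994), but the known rates ask much more of the sampling. For independent sampling and harmonic learning rates, Szepesvári (1997) bounded the error by a multiple of the slower of $t^{-R(1-\gamma)}$ and $\sqrt{\log\log t/t}$. Here $R=p_{\min}/p_{\max}$ is the ratio of the extreme occupation frequencies. A learner that becomes greedy in the limit, as in (Singh et al., 2000), has $p_{\min}=0$ whenever some action is suboptimal, and the bound is then empty. Szepesvári expected the same rates to survive in this case and left the question open.

To our knowledge, the later rates for the unmodified algorithm all retain a quantitative coverage assumption. It may be a covering time (Even-Dar and Mansour, 2003), synchronous sampling (Wainwright, 2019), or a fixed irreducible behavior chain (Li et al., 2024; Peng, 2026). The almost sure rates of (Qian et al., 2024; Liu et al., 2026) likewise concern time-homogeneous Markov noise. Closest to our setting are (Nanda and Chen, 2025; Singh et al., 2026). They give finite-time bounds for policies that are Lipschitz in the table, with learning rates indexed by global time. In the latter paper the exponent falls short of $1/2$ by at least $2\kappa$ when the smallest stationary probability decays like $t^{-\kappa}$.

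Our aim is to remove the occupation frequencies from both the hypothesis and the bound. We show that each entry converges, in its own number of visits, at a rate fixed by the discount factor, the learning rate and the probability of acting greedily. We also prove matching lower bounds.

Summing errors along a greedy trajectory is an idea from the analysis of Q-learning with optimistic bonuses (Jin et al., 2018; Dong et al., 2019). That argument needs $c$ to be of the order of the horizon. We combine the idea with Hardy's inequality, and our potential function is modelled on the telescoping proof of that inequality (Elliott, 1926).

## 2 Q-LEARNING

Consider an MDP with finite state set $X$, finite action set $A$, transition probabilities $P(x,a,y)$, mean rewards $\bar r(x,a)$ and discount factor $0<\gamma<1$. Its optimal values are the unique solution of

$$Q^*(x,a)=\bar r(x,a)+\gamma\sum_y P(x,a,y)V^*(y),\qquad V^*(y)=\max_bQ^*(y,b).$$

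At time $t=1,2,\ldots$ a pair $i_t=(x_t,a_t)$ is chosen, and a successor $y_t$ and a reward $r_t$ are observed. Let $\mathcal F_t$ be the history before this choice and let $\mathcal G_t=\sigma(\mathcal F_t,i_t)$. Given $\mathcal G_t$, the state $y_t$ has law $P(x_t,a_t,\cdot)$ and $r_t$ has mean $\bar r(i_t)$. As in (Szepesvári, 1997), the rewards are bounded, $|r_t|\le r_{\max}$. Learning is *on-line* if $x_{t+1}=y_t$ for all $t$.

Define the counters

$$S_t(i)=1+\#\{s<t: i_s=i\},\qquad S_t(x)=1+\#\{s<t:x_s=x\},\qquad n_t=S_t(i_t).$$

Starting from a fixed table $Q_1$, the algorithm (Watkins and Dayan, 1992) changes only the entry $i_t$:

$$Q_{t+1}(i_t)=(1-\alpha(n_t))Q_t(i_t)+\alpha(n_t)\big(r_t+\gamma V_t(y_t)\big),\qquad V_t(y)=\max_bQ_t(y,b).\tag{1}$$

We use learning rates of the form

$$0<\alpha(n)\le1,\qquad \alpha(n)=c/n+O(n^{-2}),\qquad c\ge1.\tag{2}$$

The harmonic rates of (Szepesvári, 1997) have $c=1$. Since $\sum\alpha(n)=\infty$ and $\sum\alpha(n)^2<\infty$, we have $Q_t\to Q^*$ with probability one (w.p.1), provided that every pair is visited infinitely often w.p.1 (Tsitsiklis, 1994). Below, $\|\cdot\|$ is the maximum norm.

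## 3 THE MAIN RESULT

For $t\ge2$ let

$$q_t=P\big(x_t=y_{t-1}\text{ and }Q_t(x_t,a_t)=V_t(x_t)\mid\mathcal F_t\big).$$

In on-line learning this is the probability of taking a greedy action. Fix $0<q\le1$. We make two assumptions.

**(A1)** W.p.1 every pair is visited infinitely often.

**(A2)** W.p.1, $q_t\ge q-\epsilon(S_t(y_{t-1}))$ for all large $t$, where $\epsilon\ge0$ is a fixed nonincreasing sequence with $\sum_n\epsilon(n)/n<\infty$.

An on-line learner satisfies (A2) with $q=1$ if it explores with probability $O(t^{-\beta})$ or $O(S_t(x_t)^{-\beta})$ for some $\beta>0$. If it explores with constant probability $\varepsilon$, we may take $q=1-\varepsilon$. In both cases the exploratory actions may be chosen in any way. Boltzmann exploration at arbitrary temperatures satisfies (A2) with $q=1/|A|$, and independent sampling does so with $q=p_{\min}$. Optimal actions need not be unique.

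Let $\lambda$ be the unique root in $(0,c)$ of

$$(1-\lambda/c)\,q^{\lambda}=\gamma.\tag{3}$$

It is continuous and increasing in $q$, and equals $c(1-\gamma)$ at $q=1$. Reading each logarithm as $\max(1,\ln)$, put $\phi(n)=\sqrt{\log\log n/n}$ and

$$\rho(n)=\begin{cases}n^{-\lambda},&\lambda<1/2,\\ \sqrt{\log n\,\log\log\log n/n},&\lambda=1/2,\\ \phi(n),&\lambda>1/2.\end{cases}$$

THEOREM 3.1 *Under (A1) and (A2) there is a random constant $B$, finite w.p.1, such that*

$$|Q_t(x,a)-Q^*(x,a)|\le B\,\rho\big(S_t(x,a)\big)\qquad\text{for all }t,x,a.\tag{4}$$

*Suppose that (A2) is weakened to $\liminf q_t\ge q$ w.p.1. Then (4) is unchanged if $\lambda>1/2$. If $\lambda\le1/2$, it holds with $n^{-\lambda'}$ in place of $\rho(n)$ for every $\lambda'<\lambda$.*

THEOREM 3.2 *(a) Let $q=1$. In the MDP with one state, one action and independent fair $\pm1$ rewards, $\limsup_t|Q_t-Q^*|/\rho(t)>0$ w.p.1.*

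*(b) Let $q<1$ and $\nu>0$. There are a deterministic MDP, an initial table and an on-line policy with $q_t\equiv q$ such that, w.p.1, every pair has $\liminf S_t(i)/t>0$ and*

$$\|Q_t-Q^*\|\ge t^{-\lambda-\nu}\quad\text{for all large }t.$$

The example in (a) satisfies (A2) for every $q$. So the exponent $\min(\lambda,1/2)$ cannot be raised for any $\gamma$, $q$ and $c$. If $q=1$ or $\lambda>1/2$, the logarithmic factors are exact too.

For completeness we also record that $R$ is unnecessary when positive frequencies do exist, as under independent sampling or an irreducible behavior chain. The exponent $1-\gamma$ is familiar in such settings (Devraj and Meyn, 2017; Wainwright, 2019), and we claim no novelty for it.

PROPOSITION 3.3 *Let $c=1$, and suppose that w.p.1 $S_t(i)=p(i)t+O(t\phi(t))$ with $p(i)>0$ for every pair. Then w.p.1 $\|Q_t-Q^*\|$ is $O(t^{-(1-\gamma)})$ if $\gamma>1/2$, $O(\phi(t)\log t)$ if $\gamma=1/2$, and $O(\phi(t))$ if $\gamma<1/2$.*

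Steps 1–5 prove Theorem 3.1, Steps 6 and 7 prove Theorem 3.2, and Step 8 proves the proposition. The guiding observation is that an entry passes its error on only when it is greedy at the successor state, and it is then likely to be the next entry corrected.

**Step 1.** Put $d=|X||A|$, $\Delta_t=Q_t-Q^*$ and $\xi_t=r_t+\gamma V^*(y_t)-Q^*(i_t)$, so that $E[\xi_t\mid\mathcal G_t]=0$. By induction, $\|Q_t\|\le\max(\|Q_1\|,r_{\max}/(1-\gamma))$. After scaling the rewards and $Q_1$ by a common factor, we may assume $\|\Delta_t\|\le1$ and $|\xi_t|\le1$.

We follow the error of the updated entry and the error of the value used as a target:

$$e_t=|\Delta_t(i_t)|,\qquad v_t=|\delta_t|,\qquad\text{where }\delta_t=V_t(y_{t-1})-V^*(y_{t-1}).$$

One update changes the table by at most $3\alpha(n_t)\le C_0/n_t$. We may therefore replace $V_t$ by $V_{t+1}$ and $\alpha(n_t)$ by $c/n_t$ in (1), which gives

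$$\Delta_{t+1}(i_t)=\Delta_t(i_t)+\frac c{n_t}\big(\xi_t+\gamma\delta_{t+1}-\Delta_t(i_t)\big)+O(n_t^{-2})\tag{5}$$

with a deterministic implied constant.

Let $\eta(n)=\min(1,2\epsilon(n)/q)$ and $E_t=\{x_t=y_{t-1},\ e_t\ge v_t\}$. Call the time $t\ge2$ *good* if

$$\big(1+\eta(S_t(y_{t-1}))\big)\,P(E_t\mid\mathcal F_t)\ge q.$$

This is an $\mathcal F_t$-measurable condition, and w.p.1 all large times satisfy it. Indeed, $Q_t\to Q^*$, so from some time on every greedy action is optimal. If $a$ is both greedy and optimal at $y$, then $\Delta_t(y,a)=V_t(y)-V^*(y)$. Hence $P(E_t\mid\mathcal F_t)\ge q_t$ eventually. Also $\epsilon(S_t(y_{t-1}))\to0$, and $(1+2\epsilon/q)(q-\epsilon)\ge q$ for $0\le\epsilon\le q/2$.

It thus suffices to fix $t_0\ge2$ and prove (4) almost surely on

$$\Omega_0=\{\text{every }t\ge t_0\text{ is good}\}.$$

In Steps 2–5, $C$ denotes deterministic constants that depend only on $t_0$ and the data of the theorem. We often use that each value of $n_t$ occurs at most $d$ times.

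**Step 2.** We first bound the target errors by the errors of the updated entries. Recall Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^s$ with probability at most $e^{-s}$.

LEMMA 3.4 *Let $f:[0,1]\to[0,1]$ be nondecreasing, $0<\theta\le1/4$ and $s>0$. On $\Omega_0$, outside an event of probability at most $e^{-s}$, we have for all $T$*

$$q\sum_{t\le T}f(v_{t+1})\le\sum_{t\le T}\Big[(1+\eta(n_t))f(e_t)+4\theta f(e_t)^2\Big]+\frac s\theta+t_0.$$

*Proof.* Let $Z_t=\theta(1+\eta(n_t))f(e_t)\in[0,1/2]$ and $Y_t=\theta qf(v_t)\mathbf 1\{t\text{ good}\}$. On $E_t$ we have $n_t\le S_t(y_{t-1})$ and $f(e_t)\ge f(v_t)$. Since $v_t$ is $\mathcal F_t$-measurable and $\eta$ is nonincreasing, $E[Z_t\mid\mathcal F_t]\ge Y_t$. The inequality $e^{-z-z^2}\le1-z$ on $[0,1/2]$ then gives

$$E[e^{-Z_t-Z_t^2}\mid\mathcal F_t]\le1-Y_t\le e^{-Y_t}.$$

Apply Ville's inequality to $\exp\sum_{t=2}^T(Y_t-Z_t-Z_t^2)$ and divide by $\theta$. On $\Omega_0$, the times that are not good and the last term $qf(v_{T+1})$ contribute at most $t_0$. $\square$

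**Step 3.** Call an even $C^2$ function $\psi$ *admissible* if

- $\psi(0)=0$ and $\psi''(1)\le1$;
- $\psi''$ is positive and nondecreasing on $(0,\infty)$;
- $\psi(z)/z^{1/\lambda}$ is nondecreasing on $(0,\infty)$.

For $z\ge0$ the first two conditions give $\psi(z)\le z\psi'(z)$, $\psi'(z)\le z\psi''(z)$ and $\psi'(z)^2=2\int_0^z\psi'\psi''\le2\psi(z)\psi''(z)$. In particular,

$$\psi\le\psi'\le\psi''\le1\quad\text{and}\quad\psi^2\le(\psi')^2\le2\psi\psi''\qquad\text{on }[0,1].\tag{6}$$

The third condition gives $\psi(z)\le\lambda z\psi'(z)$ and $\psi(q^\lambda z)\le q\psi(z)$. Equation (3) says that $c\gamma=(c-\lambda)q^\lambda$. By convexity, therefore, for all $z,v\ge0$,

$$\begin{aligned}\psi(z)+c\psi'(z)(\gamma v-z)&\le(c-\lambda)\,\psi'(z)(q^\lambda v-z)\\&\le(c-\lambda)\big(\psi(q^\lambda v)-\psi(z)\big)\le(c-\lambda)\big(q\psi(v)-\psi(z)\big).\end{aligned}\tag{7}$$

Lemma 3.4 controls sums of the right-hand side. The left-hand side will bound the leading drift of the potential

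$$\Phi_t=\sum_iS_t(i)\,\psi(\Delta_t(i)).$$

LEMMA 3.5 *Let $\psi$ be admissible, let $K\ge1$, and suppose that*

$$\Lambda=1+\sum_{n\ge1}\frac1n\,\psi''\big(\psi^{-1}(K/n)+C_0/n\big)$$

*is finite, where $\psi^{-1}$ is the inverse on $[0,\infty)$. Then*

$$P\big(\Omega_0\cap\{\sup_t\Phi_t>K\}\big)\le6\exp\big(-K/(C_1\Lambda)\big),$$

*with $C_1$ independent of $\psi$ and $K$.*

*Proof.* Write $n=n_t$, $z=\Delta_t(i_t)$, $z'=\Delta_{t+1}(i_t)$ and $b_t=\psi''(e_t+C_0/n)/n$. Since $|z'-z|\le C_0/n$, Taylor's formula gives

$$\Phi_{t+1}-\Phi_t=(n+1)\psi(z')-n\psi(z)\le\psi(z)+(n+1)\psi'(z)(z'-z)+Cb_t.$$

By (5), $(n+1)(z'-z)=c(\xi_t+\gamma\delta_{t+1}-z)+O(1/n)$. By (6), $|\psi'(z)|/n\le b_t$. As $\psi'$ is odd, (7) yields

$$\Phi_{t+1}-\Phi_t\le(c-\lambda)\big(q\psi(v_{t+1})-\psi(e_t)\big)+c\,\psi'(\Delta_t(i_t))\xi_t+Cb_t.\tag{8}$$

Take $\theta=1/(4\Lambda)$ and $s>0$. By Hoeffding's lemma and Ville's inequality, outside an event of probability at most $e^{-s}$,

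$$\sum_{t\le T}\psi'(\Delta_t(i_t))\xi_t\le\frac\theta2\sum_{t\le T}\psi'(e_t)^2+\frac s\theta\qquad\text{for all }T.$$

We sum (8), using this bound and Lemma 3.4 with $f=\psi$. Note that $\Phi_1\le d$ and $\psi(e_t)\le\Phi_t/n_t$. By (6) it follows that $\psi(e_t)^2\le\psi'(e_t)^2\le2b_t\Phi_t$. Hence on $\Omega_0$, outside an event of probability at most $2e^{-s}$, for all $T\ge0$,

$$\Phi_{T+1}\le C\Big(1+s\Lambda+\sum_{t\le T}b_t\Big)+C\sum_{t\le T}\Big(\frac{\eta(n_t)}{n_t}+\frac{b_t}\Lambda\Big)\Phi_t.\tag{9}$$

Suppose that $\Phi_t\le K$ for all $t\le T$. Then $e_t\le\psi^{-1}(K/n_t)$ at these times, so $\sum_{t\le T}b_t\le d\Lambda$. Moreover $\sum_t\eta(n_t)/n_t\le d\sum_n\eta(n)/n\le C$. The discrete Gronwall inequality applied to (9) now gives $\Phi_{T+1}\le C_1(1+s)\Lambda$.

Choose $s=K/(C_1\Lambda)-1$. If $s\le0$ the lemma is trivial. Otherwise induction on $T$ shows that $\sup_t\Phi_t\le K$ on $\Omega_0$ outside the exceptional event, and $2e^{-s}\le6e^{-K/(C_1\Lambda)}$. $\square$

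**Step 4.** We prove (4) for $\lambda\le1/2$.

Let $\lambda<1/2$ and $p=1/\lambda>2$. The function $\psi(z)=|z|^p/(p(p-1))$ is admissible, and

$$\Lambda\le1+C\sum_n\frac1n(K/n)^{1-2\lambda}\le CK^{1-2\lambda}.$$

The bound of Lemma 3.5 is at most $6\exp(-K^{2\lambda}/C)$, which tends to zero as $K\to\infty$. Thus $\sup_t\sum_iS_t(i)|\Delta_t(i)|^{1/\lambda}<\infty$ almost surely on $\Omega_0$. This is (4).

Let $\lambda=1/2$. For $0<u\le1$ define $\psi_u$ by $\psi_u(0)=\psi_u'(0)=0$ and $\psi_u''(z)=\min(1,|z|/u)$. It is admissible, because $\psi_u(z)/z^2=\int_0^1(1-\sigma)\psi_u''(\sigma z)\,d\sigma$ is nondecreasing for $z>0$. We have $\psi_u(z)=z^3/(6u)$ on $[0,u]$ and $\psi_u(z)\ge z^2/6$ for $z\ge u$.

Put $n_*=6K/u^2$. For $n\ge n_*$ we have $\psi_u^{-1}(K/n)=u(n_*/n)^{1/3}$, and so

$$\Lambda\le1+\sum_{n<n_*}\frac1n+\sum_{n\ge n_*}\frac1n\Big[(n_*/n)^{1/3}+\frac{C_0}{nu}\Big]\le C_2\log(6K/u^2).$$

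Take $u_j=\exp(-2^j)$ and $K_j=8C_1C_2\,2^j\log j$. For large $j$ we have $\Lambda\le4C_22^j$, so the probability in Lemma 3.5 is at most $6/j^2$. By the Borel–Cantelli lemma, almost surely on $\Omega_0$ and for all large $j$,

$$|\Delta_t(i)|\le u_j+\sqrt{6K_j/S_t(i)}\qquad\text{for all }t,i.$$

When $n=S_t(i)$ is large, choose $j$ with $2^{j-1}<\log n\le2^j$. Then $u_j\le1/n$ and $K_j=O(\log n\,\log\log\log n)$, which gives (4). Bounded values of $n$ are absorbed into $B$.

**Step 5.** For $\lambda>1/2$ we first separate off the noise entry by entry, as Szepesvári (1997) does. For $1\le k\le n$ let

$$h_{nk}=\frac{c\,\Gamma(n)\Gamma(k+c-1)}{\Gamma(n+c)\Gamma(k)}=\int_0^1c\sigma^{c-1}\binom{n-1}{k-1}\sigma^{k-1}(1-\sigma)^{n-k}\,d\sigma.$$

With $\beta_n=c/(n+c-1)$ we have $h_{nn}=\beta_n$ and $h_{nk}=(1-\beta_n)h_{n-1,k}$ for $k<n$. Each row sums to one, is nondecreasing in $k$, and is bounded by $c/n$.

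The binomial matrix under the integral has row sums $1$ and column sums $1/\sigma$. By Jensen's inequality its norm on $\ell^p$ is at most $\sigma^{-1/p}$. Integrating over $\sigma$ gives the inequality of Hardy (1943): for $p>1$,

$$\Big(\sum_{n\le N}\Big|\sum_{k\le n}h_{nk}z_k\Big|^p\Big)^{1/p}\le H\Big(\sum_{n\le N}|z_n|^p\Big)^{1/p},\qquad H=\frac c{c-1/p}.\tag{10}$$

Fix a pair $i$ with visit times $t_1<t_2<\cdots$, and let $D_n$ be its error after $n$ updates. By (5),

$$D_n=(1-\beta_n)D_{n-1}+\beta_n(\gamma\delta_{t_n+1}+\zeta_n),\qquad\zeta_n=\xi_{t_n}+O(1/n).$$

Since $\beta_1=1$, this gives $D_n=\sum_{k\le n}h_{nk}(\gamma\delta_{t_k+1}+\zeta_k)$.

The $t_n$ are stopping times of $(\mathcal G_t)$, so the $\xi_{t_n}$ are bounded martingale differences. The maximal Azuma–Hoeffding inequality and the Borel–Cantelli lemma along powers of two give $\max_{k\le n}|\zeta_1+\cdots+\zeta_k|=O(n\phi(n))$ w.p.1. Summation by parts then gives $\sum_kh_{nk}\zeta_k=O(\phi(n))$. Also $e_{t_n}=|D_{n-1}|\le|D_n|+C_0/n$. So there is a finite random $B_0\ge1$ such that, for every pair,

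$$e_{t_n}\le\gamma\sum_{k\le n}h_{nk}v_{t_k+1}+B_0\phi(n).\tag{11}$$

This estimate uses only (A1). Note that $|\Delta_t(i)|=e_{t_n}$ whenever $S_t(i)=n$.

Now let $\lambda>1/2$, and choose $p\in(1,2)$ with $1/p<\lambda$. By (3), $\gamma Hq^{-1/p}<1$. Hence there is $\theta\in(0,1/4]$ such that $G=((1+5\theta)/q)^{1/p}$ satisfies $\gamma HG<1$. For $u=2^{-j}$ define

$$U_T=\Big(\sum_{t\le T}(e_t-u)_+^p\Big)^{1/p},\qquad W_T=\Big(\sum_{t\le T}(v_{t+1}-u)_+^p\Big)^{1/p}.$$

Apply Lemma 3.4 with $f(z)=(z-u)_+^p$ and $s=j$. Only boundedly many times have $\eta(n_t)>\theta$. By the Borel–Cantelli lemma, almost surely on $\Omega_0$,

$$W_T\le G\,U_T+Cj^{1/p}\qquad\text{for all large }j\text{ and all }T.\tag{12}$$

Fix such a sample path. The implied constants below may depend on the path, but not on $N$ or $T$. Given a large $N$, choose $j$ with

$$B_0\phi(N)\le(1-\gamma)u<2B_0\phi(N).$$

Then $j$ is large and $j=O(\log N)$. Subtracting $u$ from (11) gives

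$$(e_{t_n}-u)_+\le\gamma\sum_{k\le n}h_{nk}(v_{t_k+1}-u)_++B_0\phi(n)\mathbf 1\{n<N\}.$$

Take $\ell^p$ norms over all pairs and all their visits up to time $T$, and apply (10) to each pair. Since $p<2$, we have $\sum_{n<N}\phi(n)^p=O(N\phi(N)^p)$. Therefore

$$U_T\le\gamma HW_T+O(N^{1/p}\phi(N)).$$

Together with (12) and $\gamma HG<1$, this shows that $\sup_TW_T=O(N^{1/p}\phi(N))$. Finally, (11) and Hölder's inequality give

$$e_{t_N}\le u+\frac cN\sum_{k\le N}(v_{t_k+1}-u)_++B_0\phi(N)\le u+cN^{-1/p}\sup_TW_T+B_0\phi(N)=O(\phi(N)).$$

This proves (4) in the remaining case.

If only $\liminf q_t\ge q$ is known, then (A2) holds with $\epsilon=0$ and any $q'\in(0,q)$ in place of $q$. The last assertion of Theorem 3.1 follows from the continuity of $\lambda$ in $q$. $\square$

**Step 6.** The example of Theorem 3.2(a) is a classical scalar recursion. Here $Q^*=0$ and $\lambda=c(1-\gamma)$. With $\Pi_n=\prod_{k\le n}(1-(1-\gamma)\alpha(k))\asymp n^{-\lambda}$, we have

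$$Q_{n+1}=\Pi_n\Big(Q_1+\sum_{k\le n}\frac{\alpha(k)}{\Pi_k}\,r_k\Big),\qquad\frac{\alpha(k)}{\Pi_k}\asymp k^{\lambda-1}.$$

If $\lambda<1/2$, the series converges w.p.1. A convergent series of independent signs with infinitely many nonzero coefficients has no atoms, by Lévy's theorem. So the bracket has a nonzero limit w.p.1.

Otherwise the variance $s_n^2$ of the partial sum has order $\log n$ if $\lambda=1/2$, and order $n^{2\lambda-1}$ if $\lambda>1/2$. The $n$-th summand is $o(s_n/\sqrt{\log\log s_n^2})$. By Kolmogorov's law of the iterated logarithm, the partial sum divided by $\sqrt{2s_n^2\log\log s_n^2}$ has upper limit $1$ w.p.1. Multiplying by $\Pi_n$ gives the order $\rho(n)$ in each case. $\square$

**Step 7.** For Theorem 3.2(b) we pass an error around a long cycle, in such a way that each entry learns from one visited only $q$ times as often.

*The MDP.* Let $X=\mathbb Z/(L+1)$ with $L\ge2$. The action *step* moves from $x$ to $x-1$ with reward $0$. For each state there is also an action that *jumps* to it, with reward $-1$. Thus $Q^*$ is $0$ on steps and $-1$ on jumps. Start with $Q_1=1$ on steps and $Q_1=-1$ on jumps. By induction the step entries stay in $(0,1]$ and the jump entries stay at most $\gamma-1<0$. So *step* is always the only greedy action.

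*The policy.* Define

$$f_k=\frac{(1-q)\,q^{L+1-k}}{1-q^{L+1}}\quad(0\le k\le L),\qquad\tau=\frac L{c-\lambda},\qquad M=\frac{2L}{f_0}\,e^\tau.$$

Phase $j\ge0$ consists of the times in $[M^j,M^{j+1})$. Real time arguments are rounded up. During phase $j$ we call the state $k-j$ *level $k$*. Level $L$ of one phase is then level $0$ of the next. The learner steps with probability $q$ and otherwise jumps to level $L$. Write $Q_t[k]$ and $S_t[k]$ for the value and the counter of the step entry at level $k$.

Within a phase the level is an irreducible Markov chain. Its stationary law is proportional to $q^{L-k}$, so steps from level $k$ have stationary frequency $f_k$. From any starting state, visit counts within phase $j$ have mean square deviation $O(M^j)$ from their stationary values. Apply Chebyshev's inequality and the Borel–Cantelli lemma at rational multiples of $M^j$, and use that counts are monotone. This gives, w.p.1,

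$$S_t[k]-S_{M^j}[k]=f_k(t-M^j)+o(M^j)\quad\text{uniformly in }M^j\le t\le M^{j+1}.\tag{13}$$

The same argument applies to the jumps in use. Every pair is used with positive frequency in at least one of any $L+1$ consecutive phases. Hence $\liminf S_t(i)/t>0$ for all pairs.

*One phase.* For large $n$ define $w(n)>0$ by $w(n+1)(1-\alpha(n))=w(n)$. By (2) we can normalize it so that $w(n)\sim n^c$. By (1), the product $w(S_t[k])Q_t[k]$ never decreases. For $k\ge1$, an update with counter $n$ increases it by

$$w(n+1)\alpha(n)\,\gamma\,Q_t[k-1]=(1+o(1))\,c\gamma\,n^{c-1}Q_t[k-1].\tag{14}$$

For large $j$ put

$$m_j=\frac{w(S_{M^j}[0])\,Q_{M^j}[0]}{M^{jc}}>0,\qquad T=\frac{2L}{f_0}M^j,\qquad\kappa=\Big(\frac{L-1}{L+1}\Big)^c.$$

The phase ends at $e^\tau T$. For $T\le t\le e^\tau T$, (13) gives $|S_t[k]/(f_kt)-1|\le1/(2L)+o(1)$. Consequently, for large $j$ and $1\le s\le e^\tau$,

$$Q_{sT}[0]\ge\kappa\,m_j(2Ls)^{-c},\qquad Q_{sT}[k]\ge\frac{\kappa c\gamma}{s^c}\cdot\frac1{f_kT}\sum_t(t/T)^{c-1}Q_t[k-1].\tag{15}$$

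The first bound follows from monotonicity of the product. The second, for $k\ge1$, follows from (14), and its sum runs over the update times of that entry in $[T,sT)$.

By (13), such a sum of a fixed continuous function of $t/T$, divided by $f_kT$, converges to the integral of that function over $[1,s]$, uniformly in $s$. Induction on $k$ in (15) therefore gives

$$Q_{sT}[k]/m_j\ge g_k(s)-o(1),\qquad g_k(s)=\frac{\kappa^{k+1}}{(2Ls)^c}\,\frac{(c\gamma\log s)^k}{k!},$$

uniformly in $s\in[1,e^\tau]$ as $j\to\infty$. The induction step is the identity $\kappa c\gamma s^{-c}\int_1^s\sigma^{c-1}g_{k-1}(\sigma)\,d\sigma=g_k(s)$. Taking $k=L$ and $s=e^\tau$, we obtain for all large $j$

$$m_{j+1}\ge\mu\,m_j,\qquad\mu=\tfrac12\,\kappa f_L^c\,g_L(e^\tau).$$

*The exponent.* As $L\to\infty$, both $\kappa^L$ and $f_L$ stay bounded away from zero. We have $c\gamma\tau/L=q^\lambda$ by (3), and $L-c\tau=-\lambda\tau$. Stirling's formula gives

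$$\log\mu=L\log(c\gamma\tau/L)+L-c\tau+O(\log L)=-\lambda\big(L\log(1/q)+\tau\big)+O(\log L).$$

On the other hand, $\log M=L\log(1/q)+\tau+O(\log L)$. So we can fix $L$ with $\mu\ge M^{-\lambda-\nu/2}$. Then $m_j$ is at least a positive random multiple of $M^{-j(\lambda+\nu/2)}$. Throughout phase $j$, for large $j$, monotonicity of the product gives

$$\|\Delta_t\|\ge Q_t[0]\ge m_jM^{jc}/w(S_t[0])\ge m_jM^{-c}/2.$$

Since $t\ge M^j$, this exceeds $t^{-\lambda-\nu}$ for all large $t$. $\square$

**Step 8.** For Proposition 3.3 let $z_t=\sup_{s\ge t}\|\Delta_s\|$ and $\Sigma_t=z_1+\cdots+z_t$. As $z_t$ is bounded and nonincreasing, summation by parts gives

$$\sum_{s<t}\mathbf 1\{i_s=i\}z_s=p(i)\Sigma_t+O(t\phi(t)).$$

For $c=1$ we have $h_{nk}=1/n$. Since $v_{s+1}\le z_s$, (11) yields $\|\Delta_t\|\le\gamma\Sigma_t/t+B\phi(t)$ with a finite random $B$. The right-hand side is nonincreasing, so it also bounds $z_t$. Hence $(1-\gamma/t)\Sigma_t\le\Sigma_{t-1}+B\phi(t)$. Iterating gives $\Sigma_t=O\big(t^\gamma\sum_{s\le t}s^{-\gamma}\phi(s)\big)$. The three bounds follow from $\|\Delta_t\|\le\Sigma_t/t$. $\square$

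## 4 DISCUSSION AND CONCLUSIONS

Theorem 3.1 answers the question of (Szepesvári, 1997) for learners that are greedy in the limit. Take $c=q=1$ and assume (A1) and (A2). Every pair visited with positive lower frequency then has error $O(t^{-(1-\gamma)})$ if $\gamma>1/2$, and $O(\sqrt{\log\log t/t})$ if $\gamma<1/2$. These are the original rates with $R$ replaced by $1$, however rarely the other pairs are tried. At $\gamma=1/2$ the larger logarithmic factor is unavoidable by Theorem 3.2(a), so the original bound also needs a correction when $R=1$ and $\gamma=1/2$.

For rarely tried pairs the counter in (4) cannot be replaced by $t$. Take one state, an action with reward $0$, and a second action with reward $-1$ or $-3$, equally likely. Start from $Q_1=Q^*$, use $\alpha(n)=1/n$, and play the second action with probability $1/t$. Its entry is the average of about $\log t$ rewards, so its error exceeds $(\log t)^{-1/2}$ infinitely often. The errors met along the trajectory do always obey a bound in real time, since (4) gives

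$$\frac1T\sum_{t\le T}|Q_t(i_t)-Q^*(i_t)|\le\frac{dB}T\sum_{n\le T}\rho(n)=O(\rho(T)).$$

Equation (3) also shows how to choose the learning rate. We have $\lambda>1/2$ exactly when $(1-1/(2c))\sqrt q>\gamma$. If $q>\gamma^2$, any $c\ge1$ exceeding $\sqrt q/(2(\sqrt q-\gamma))$ secures the iterated-logarithm rate, with no knowledge of the transition probabilities. If $q\le\gamma^2$, Theorem 3.2(b) shows that no $c\ge1$ secures it for all MDPs and policies.

Several questions remain. The rate $\rho$ is free of the transition structure, but $B$ is not: our proof lets it depend on the time after which greedy actions are optimal. For $q<1$ and $\lambda\le1/2$ we have matched only the exponent, using MDPs of growing size, and a given MDP may converge faster. We also do not know how far the summability condition in (A2) can be relaxed without losing the exact form of (4).
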